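# Adaptive Confidence Intervals for Min-Entropy Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a 95% confidence interval for the min-entropy leakage of a system with $m$ secrets and $k$ observables, using independent and identically distributed trial runs. It is valid for every number of runs and every unknown input distribution, and it becomes shorter when the channel has small min-capacity. Simultaneously for all bounds on the min-capacity, its worst-case length (capped at one bit) is optimal up to a factor $O(\ln^2(mk))$. For non-interfering systems it is optimal up to a constant factor.

## 1 Introduction

An analyst who tests a system for information leakage usually hopes to show that the system is secure. A confidence interval serves this purpose only if it is correct on all systems and short on the secure ones. Chothia and Kawamoto [8] give intervals for min-entropy leakage [16], which are used in the tool LeakWatch [9]. Their main interval rests on the $\chi^2$ approximation, and so needs several runs for most of the possible pairs of a secret and an observable. Boreale and Paolini [3] identify upper bounds on leakage as the difficult part of black-box analysis.

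Later work studies the worst case over all systems with $m$ secrets and $k$ observables. Under a uniform input distribution, min-entropy leakage equals maximal leakage. There Issa et al. [12] show that $O(mk\ln m/\varepsilon^2)$ runs give accuracy $\varepsilon$. Already for $m=2$ the worst case needs a number of runs almost linear in $k$; see Jiao et al. [13]. Sharp bounds for estimating the min-entropy of a single distribution are given in [1, 15].

In this manuscript we give an interval that avoids the worst-case cost on systems that are close to secure. It is valid for every system and every number of i.i.d. runs. We bound its length in terms of the min-capacity of the channel, which the analyst need not know. We then show that, for lengths below one bit, no valid interval improves this bound by more than a factor $O(\ln^2(mk))$, even if the input distribution is known to be uniform.

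For non-interfering systems the two bounds match up to a constant. For all $m,k\ge2$ and all $\varepsilon$ below an absolute constant, certifying that such a system leaks at most $\varepsilon$ bits takes, in the worst case,
$$\Theta\Big(\frac{mk}{\varepsilon^2}\ln\big(1+\sqrt{m/k}\,\big)+\frac{mk^{2/3}}{\varepsilon^{4/3}}\Big)$$
runs. For fixed $\varepsilon$ and $k\gg m$, this is far fewer than one run per entry of the channel matrix.

The closest earlier results are in distribution testing. For two equally likely secrets, the leakage is a function of the total variation distance between the two rows of the channel. In that case our rates are those of Chan et al. [7] and, up to logarithms, of Canonne et al. [5]. Our contribution is the case of general $m$. It does not follow by applying the optimal independence test of Diakonikolas and Kane [11], which loses polynomial factors in $m$. It also has a regime, absent for $m=2$, in which additional runs do not help. Section 5 makes these comparisons.

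## 2 Preliminaries

A *system* consists of an input distribution $P_X$ on a set $\mathcal X$ of $m\ge2$ secrets and a channel matrix $P_{Y|X}$ with outputs in a set $\mathcal Y$ of $k\ge2$ observables. We write $P_{XY}[x,y]=P_X[x]P_{Y|X}[x,y]$, and $P_Y$ for the output distribution. The analyst knows $\mathcal X$ and $\mathcal Y$ and sees $n$ independent trial runs drawn from $P_{XY}$. We use the following measures.

- The a priori vulnerability is $V(X)=\max_xP_X[x]$.
- The a posteriori vulnerability is $V(X|Y)=\sum_y\max_xP_{XY}[x,y]$.
- The min-entropy leakage is $\mathcal L=\log_2(V(X|Y)/V(X))$.
- The min-capacity is $\log_2\sum_y\max_xP_{Y|X}[x,y]$. It equals $\mathcal L$ when $P_X$ is uniform.

A system is *non-interfering* if all rows of its channel are equal, that is, if its min-capacity is zero.

An interval $I$ computed from the runs, possibly with randomisation, is *valid* if $\Pr[\mathcal L\in I]\ge0.95$ for every system. As in the theory of adaptive intervals [4], we require validity everywhere and measure length on a subclass. For $\ell\ge0$, take the infimum of those $\varepsilon$ for which some valid interval has $\Pr[|I|\le\varepsilon]\ge0.95$ on every system of min-capacity at most $\ell$. Let $W(\ell)$ be the smaller of this infimum and $1$. Define $W^u(\ell)$ in the same way, with both requirements imposed only for uniform $P_X$. Then $W^u(\ell)\le W(\ell)$, and both are non-increasing in $n$.

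Our bounds are expressed by
$$\sigma=\sqrt{mk/n},\qquad w_0=\sigma\sqrt{\ln(1+\sqrt{m/k})}+\sigma^{3/2}k^{-1/4},$$
$$w_1=m\ell+\sqrt{m\ell\min(\sigma,1)}+\sigma\sqrt\ell,\qquad w=\min\{1,\ \sigma\sqrt{\ln m},\ w_0+w_1\}.$$

We write $z_+=\max(z,0)$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants. The quantities $\sigma,w_0,w_1$ are increasing functions of a real variable $m\ge1$, and
$$w_0\gtrsim\sigma\min(1,m/k)^{1/4},\qquad w_0^2\ge\frac mn\ln(1+\sqrt{mk}).\tag{1}$$
The second inequality follows from $k\ln(1+z)\ge\ln(1+kz)$.

## 3 Estimating Min-Entropy Leakage Using Two-Sample Statistics

The first half of the runs gives a basic interval. The second half gives a further upper bound on $\mathcal L$, by comparing $P_{XY}$ with the product of its marginals.

### 3.1 A Basic Interval

Let $\hat V(X)$ and $\hat V(X|Y)$ be the vulnerabilities of the empirical distribution of the first $n_1=\lceil n/2\rceil$ runs. Put $\rho_j=\sqrt{(j\ln m+\ln400)/n_1}$ and
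$$v^-=\big(\hat V(X)^{1/2}-\rho_1\big)_+^2,\qquad v^+=\big(\hat V(X)^{1/2}+\rho_0\big)^2,$$
$$V^-=\big(\hat V(X|Y)^{1/2}-\rho_k\big)_+^2,\qquad V^+=\big(\hat V(X|Y)^{1/2}+\rho_0\big)^2.$$
The basic interval is $I_0=[\log_2(V^-/v^+),\ \log_2(V^+/v^-)]$, whose ends may be infinite. Its analysis is a union bound over guessing strategies, as in [12].

**Lemma 3.1** *With probability at least $0.99$ we have $v^-\le V(X)\le v^+$ and $\mathcal L\in I_0$. Moreover $\min(1,|I_0|)\le13\rho_k\hat V(X)^{-1/2}$ always holds.*

**Proof:** Let $\hat p$ be the empirical frequency of an event of probability $p$. The binary Kullback–Leibler divergence of $p'$ from $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. By the Chernoff bound, each of the two events $\pm(\sqrt{\hat p}-\sqrt p)>\rho$ therefore has probability at most $e^{-n_1\rho^2}$.

The value $V(X|Y)$ is the largest success probability among the $m^k$ strategies $\mathcal Y\to\mathcal X$. Apply the upper tail bound to all strategies and the lower tail bound to an optimal one. This gives $V^-\le V(X|Y)\le V^+$ except with probability $2/400$. The $m$ constant strategies give the corresponding statement for $V(X)$.

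Finally let $u=\rho_k\hat V(X)^{-1/2}$. We may assume $u\le1/2$. Since $\hat V(X|Y)\ge\hat V(X)$, we have $|I_0|\le4\log_2\frac{1+u}{1-u}\le13u$. □

### 3.2 A Statistic for One Cell

For independent counts $A,A'\sim\mathrm{Poi}(a)$ and $B,B'\sim\mathrm{Poi}(b)$, let
$$Z=|A-B|+|A'-B'|-|A-A'|-|B-B'|,\qquad\mathcal E(a,b)=\mathbb EZ.$$
This statistic was used for closeness testing by Diakonikolas et al. [10]. The use of characteristic functions to bound its mean is due to Canonne and Sun [6]. We prove the form that we need. Let $\psi(s)=\min(s,s^2)$.

**Lemma 3.2** *Let $d=a-b$ and $\mathcal E=\mathcal E(a,b)$. Then:*

1. *$0\le\mathcal E\le2\psi(|d|)$;*
2. *if $d\ge0$, then $d\le18\mathcal E+\sqrt{18\mathcal E(1+\sqrt b)}$;*
3. *$\operatorname{Var}Z\lesssim\psi(b)+\mathcal E$.*

**Proof:** Every integer $j$ satisfies $|j|=\frac1\pi\int_0^\pi\frac{1-\cos ju}{1-\cos u}\,du$. With $\zeta=e^{iu}-1$ we obtain
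$$\mathcal E=\frac2\pi\int_0^\pi\frac{|e^{a\zeta}-e^{b\zeta}|^2}{|\zeta|^2}\,du.$$
Since $\operatorname{Re}\zeta\le0$, this gives $0\le\mathcal E\le2d^2$. The two Poisson laws can be coupled at mean distance $|d|$. Hence $\mathbb E|A-B|$ exceeds each of $\mathbb E|A-A'|$ and $\mathbb E|B-B'|$ by at most $|d|$, which proves the first claim.

Let $d\ge0$ and $u\le1/(1+d+\sqrt b)$. Then $|e^{b\zeta}|^2=e^{-b|\zeta|^2}\ge1/e$ and $|e^{d\zeta}-1|\ge d|\zeta|/2$. As $2\pi e<18$,
$$\mathcal E\ge\frac{d^2}{18(1+d+\sqrt b)}.\tag{2}$$
Solving this for $d$ gives the second claim.

Changing one count by $1$ changes $Z$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}Z\le8(a+b)$. Let $S$ be the sum of the four counts. Then $|Z|\le S$, and $Z=0$ if $S\le1$. Hence $\mathbb EZ^2\le2\mathbb E[S(S-1)]=8(a+b)^2$. Thus $\operatorname{Var}Z\le8\psi(a+b)$.

If $a\le2b$, this is at most $72\psi(b)$. Otherwise $b\le d$, so it is at most $72\psi(d)$, and $\psi(d)\le54\mathcal E$ by (2). □

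### 3.3 The Adaptive Interval

Let $t=\max(1,1/v^+)\le m$, which acts as an effective number of secrets. We write $\tilde\sigma,\tilde w_0,\tilde w_1$ for $\sigma,w_0,w_1$ with $t$ in place of $m$. Put $N=n/40$ and $r=N/t$, so that $k/r=40\tilde\sigma^2$.

We output $I=I_0$ unless
$$v^+\le4v^-\quad\text{and}\quad\tilde w_0\le c_0,\tag{3}$$
where $c_0\le1$ is a small absolute constant. By (1), we can choose $c_0$ so that (3) forces $r\ge1$ and forces $n$ to exceed any given constant. When (3) holds we proceed as follows.

**Step 1 (sampling).** By taking Poisson numbers of fresh runs, we form mutually independent counts
$$A_{xy},A'_{xy},A''_{xy}\sim\mathrm{Poi}(a_{xy}),\qquad B_{xy},B'_{xy},B''_{xy}\sim\mathrm{Poi}(b_{xy}),\qquad K_y\sim\mathrm{Poi}(NP_Y[y]),$$
where $a_{xy}=NP_{XY}[x,y]$ and $b_{xy}=NP_X[x]P_Y[y]$. Each point of a $B$-table pairs the secret of one run with the observable of another.

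The number of runs used has mean $n/4$ and variance $O(n)$. So it exceeds $\lfloor n/2\rfloor$ with probability at most $0.005$, and in that case we output $I_0$.

**Step 2 (screening).** If $k\ge t$, let $S_y=\mathcal X$ and $\tau_y=0$. If $k<t$, let $S_y$ consist of $k$ secrets with the largest values of $A''_{xy}-B''_{xy}$, and let $\tau_y=\max_{x\notin S_y}(A''_{xy}-B''_{xy})_+$.

**Step 3 (weighting).** Let $\hat\lambda_y=r(1/k+K_y/N)$ and $\omega_y=\hat\lambda_y^{-1}+\hat\lambda_y^{-1/2}$. Let $Z_{xy}$ be the statistic of Section 3.2 for the cell $(x,y)$, and put
$$T_0=\sum_y\tau_y,\qquad T_1=\sum_y\sum_{x\in S_y}Z_{xy},\qquad T_2=\sum_y\omega_y\sum_{x\in S_y}Z_{xy}.$$

**Step 4 (output).** With an absolute constant $C_0$ fixed in Lemma 3.4, let
$$U=C_0\Big(\frac{T_0+(T_1)_+}{r}+\sqrt{\frac{(T_2)_+}{r}}+\tilde w_0\Big).$$
We output $I=I_0\cap[0,U]$. An empty interval has length zero.

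In the next three lemmas we condition on the first half of the runs. We assume that (3) and the event of Lemma 3.1 hold, so that $1/(4t)\le V(X)\le1/t$. We also define the counts using an unlimited supply of runs, and account for the actual supply in Theorem 1.

Put $\lambda_y=rP_Y[y]$. Then
$$b_{xy}\le\lambda_y,\qquad\sum_xb_{xy}=t\lambda_y,\qquad\sum_y\lambda_y=r.$$
Given the sets $S_y$ and the weights $\omega_y$, the means of $T_1$ and $T_2$ are
$$M_1=\sum_y\mathcal E_y,\qquad M_2=\sum_y\omega_y\mathcal E_y,\qquad\text{where }\mathcal E_y=\sum_{x\in S_y}\mathcal E(a_{xy},b_{xy}).$$

We need two bounds on the ratio $Q_y=\lambda_y/\hat\lambda_y$. For an integer $K\ge1$ we have $1/K\le2/(K+1)$ and $1/K^2\le6/((K+1)(K+2))$. Treating $K_y=0$ separately and using $ze^{-z}\le1$, we get
$$\mathbb EQ_y\le2+k/N,\qquad\mathbb EQ_y^2\le6+k^2P_Y[y]/N.\tag{4}$$

**Lemma 3.3** *With probability at least $0.985$,*
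$$|T_1-M_1|\le M_1/2+Cr\tilde w_0,\qquad|T_2-M_2|\le M_2/2+Cr\tilde w_0^2.$$

**Proof:** Let $t'=\min(t,k)$. Then $\sum_{x\in S_y}\psi(b_{xy})\le t'\psi(\lambda_y)$. For $k<t$ this holds because $S_y$ has $k$ elements. For $k\ge t$ it follows from $\psi(b_{xy})\le b_{xy}\min(1,\lambda_y)$.

Next, $\omega_y^2\psi(\lambda_y)\le2(Q_y^2+Q_y)\le1+3Q_y^2$. By (4) and Markov's inequality, with probability at least $0.995$,
$$\sum_y\omega_y^2\psi(\lambda_y)\lesssim k+k^2/N.$$
Also $\omega_y\le k/r+\sqrt{k/r}\le2k/\sqrt r$. On this event, Lemma 3.2 bounds the conditional variances of $T_1$ and $T_2$ by constant multiples of
$$t'r+M_1\qquad\text{and}\qquad t'k+k^2/r+(k/\sqrt r)M_2.$$

Apply Chebyshev's inequality to each statistic with failure probability $0.005$, and then the arithmetic–geometric mean inequality. This gives
$$|T_1-M_1|\le M_1/2+C\sqrt{t'r},\qquad|T_2-M_2|\le M_2/2+C(\sqrt{t'k}+k/\sqrt r).$$
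By (1) and $k/r=40\tilde\sigma^2$, the last terms are $O(r\tilde w_0)$ and $O(r\tilde w_0^2)$ respectively. □

**Lemma 3.4** *If $C_0$ is a sufficiently large absolute constant, then $\Pr[\mathcal L\le U]\ge0.975$.*

**Proof:** Let $x_y$ maximise $a_{xy}-b_{xy}$ over $x$, and let $d_y$ be the maximum. These differences sum to zero over $x$, so $d_y\ge0$. Put $G=\sum_yd_y$. Then $V(X|Y)\le V(X)+G/N$, and hence
$$\mathcal L\le\log_2(1+4G/r)\le6G/r.\tag{5}$$

First consider the observables with $x_y\in S_y$. We have $(1+\sqrt{\lambda_y})/\omega_y\le2\hat\lambda_y+\lambda_y$. The sum of the right-hand side over all $y$ has mean $5r$, so it is $O(r)$ with probability at least $0.995$. On this event, Lemma 3.2 and the Cauchy–Schwarz inequality give
$$\sum_{y:\,x_y\in S_y}d_y\le18M_1+C\sqrt{rM_2}.$$

Other observables occur only if $k<t$. For them $d_y\le\tau_y+|\xi_y|$, where $\xi_y=A''_{x_yy}-B''_{x_yy}-d_y$. Since $\mathbb E\xi_y^2\le d_y+2\lambda_y$, with probability at least $0.995$,
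$$\sum_y|\xi_y|\le200\sqrt{k(G+2r)}\le G/2+C(k+\sqrt{kr}).$$
For $k<t$, (1) gives $\tilde\sigma\lesssim\tilde w_0\le1$. Therefore $k+\sqrt{kr}\lesssim r\tilde w_0$.

Adding the two parts yields $G\lesssim T_0+M_1+\sqrt{rM_2}+r\tilde w_0$. On the event of Lemma 3.3 we also have $M_1\le2(T_1)_++Cr\tilde w_0$ and $M_2\le2(T_2)_++Cr\tilde w_0^2$. The claim follows from (5). □

**Lemma 3.5** *If the min-capacity is at most $\ell\le1$, then $U\lesssim\tilde w_0+\tilde w_1$ with probability at least $0.975$.*

**Proof:** Let $g_y=\max_xP_{Y|X}[x,y]-P_Y[y]$, so that $\sum_yg_y\le2^\ell-1\le\ell$. When $x$ is drawn from $P_X$, the variable $P_{Y|X}[x,y]$ has mean $P_Y[y]$ and lies in $[0,P_Y[y]+g_y]$. Its mean absolute deviation is thus at most $2g_y$, and its variance is at most $g_yP_Y[y]$. Hence
$$\sum_x|a_{xy}-b_{xy}|\le2Ng_y,\qquad\sum_x(a_{xy}-b_{xy})^2\le Ng_y\lambda_y.$$
By Lemma 3.2, $\mathcal E_y\le4Ng_y\min(1,\lambda_y)$. In particular $M_1\le4rt\ell$.

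Since $\omega_y\min(1,\lambda_y)\le Q_y+\sqrt{Q_y}$, (4) bounds the mean of this quantity by $C(1+\tilde\sigma^2/t)$. If $\tilde\sigma\le1$, we also have $\omega_y\lesssim\tilde\sigma$. Therefore
$$\mathbb EM_2\lesssim r\ell\,\big(t\min(\tilde\sigma,1)+\tilde\sigma^2\big)\le r\tilde w_1^2.$$

It remains to bound $T_0$ when $k<t$. Fix $y$ with $\lambda_y>0$. For every $h\ge0$,
$$\tau_y\le h+\frac1k\sum_x(A''_{xy}-B''_{xy}-h)_+.$$
Replace $A''_{xy}$ by an independent copy of $B''_{xy}$, and call the resulting difference $D_x$. By coupling, this changes the mean of the right-hand side by at most $2Ng_y/k\le Ng_y$.

Let $0<s\le1$, and choose $h$ so that $sh=2\lambda_ys^2+\ln(t/k)+2$. For $H\ge2$ and real $u$ we have $(u-H)_+\le e^{-H}(e^u-1-u)$. Moreover, by convexity,
$$\mathbb E[e^{sD_x}-1-sD_x]=e^{2b_{xy}(\cosh s-1)}-1\le(b_{xy}/\lambda_y)\,e^{2\lambda_ys^2}.$$
It follows that $\frac1k\sum_x\mathbb E(D_x-h)_+\le1/s$.

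Put $\Lambda=\ln(t/k)+3$. Summing over $y$ gives $\mathbb ET_0\le2rs+k\Lambda/s+rt\ell$. We take $s=\min(1,\sqrt{k\Lambda/r})$. As $k\Lambda/r\lesssim\tilde w_0^2\le1$, we obtain $\mathbb ET_0\lesssim r(\tilde w_0+t\ell)$.

To finish, apply Markov's inequality to $M_2$ and to $T_0$, each with failure probability $0.005$, and use Lemma 3.3. □

These lemmas give our main result.

**Theorem 1** *For all $m,k\ge2$ and $n\ge1$, the interval $I$ has the following properties.*

1. *For every system, $\Pr[\mathcal L\in I]>0.95$.*
2. *For every $\ell\ge0$ and every system of min-capacity at most $\ell$, we have $\Pr[\min(1,|I|)\le Cw]>0.95$. In particular $W(\ell)\le Cw$.*
3. *If $nV(X)\ge C\ln m$, then the probability bound in (2) also holds with $1/V(X)$ in place of $m$ throughout $w$, except in the factor $\sqrt{\ln m}$.*

**Proof:** By Lemmas 3.1 and 3.4, the coverage probability is at least $0.965$.

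For the third claim, work on the event of Lemma 3.1. The assumption gives $\rho_1\le\sqrt{V(X)}/10$. Hence $v^+\le4v^-$, $\hat V(X)\ge V(X)/2$ and $t\le1/V(X)$. Lemma 3.1 now gives
$$\min(1,|I|)\lesssim\sqrt{k\ln m/(nV(X))}.$$
This is enough if $\tilde w_0>c_0$ or $\ell>1$. Otherwise condition (3) holds and Lemma 3.5 applies, and we use the monotonicity of $\tilde w_0+\tilde w_1$ in $t$. Including the chance of exhausting the runs, the failure probability is at most $0.01+0.025+0.005$.

If $n\ge Cm\ln m$, the second claim follows from the third, because $1/V(X)\le m$. For smaller $n$ we have $w\gtrsim1$ by (1), and the claim is trivial. □

## 4 Lower Bounds on the Length of Confidence Intervals

We now show that Theorem 1 is nearly optimal. This remains true for an analyst who knows that $P_X$ is uniform and designs the interval for one value of $\ell$.

### 4.1 Useful Lemmas

Put $\lambda=12/\sigma^2$ and $n_*=\lceil3m\ln(200m)\rceil$. A non-negative $m\times k$ matrix $F$ with positive row sums $R_x$ defines a channel $F[x,y]/R_x$. Under the uniform input distribution, its leakage and its min-capacity both equal
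$$\mathcal L(F)=\log_2\sum_y\max_xF[x,y]/R_x.$$
The *count table* of $F$ has entries that, given $F$, are independent with laws $\mathrm{Poi}(\lambda F[x,y])$.

**Lemma 4.1** *Let $n\ge n_*$ and $0<\varepsilon\le1$. Let $F_0,F_1$ be random matrices whose row sums are at least $k/3$. Suppose that*
$$\Pr[\mathcal L(F_0)\le\min(\ell,\varepsilon)]\ge0.99,\qquad\Pr[\mathcal L(F_1)>2\varepsilon]\ge0.99,$$
*and that the laws of their count tables are within total variation distance $1/2$. Then $W^u(\ell)\ge\varepsilon$.*

**Proof:** Row $x$ of a count table, put in random order, supplies a Poisson number of independent outputs for the secret $x$. This number has mean at least $4n/m$. Draw $n$ uniform secrets and answer each from its row.

By Chernoff bounds, the probability that some row is asked for more than $2n/m$ outputs, or supplies fewer than $2n/m$, is at most $2me^{-n/(3m)}\le0.01$. So we can simulate $n$ trial runs up to an error of $0.01$ in total variation.

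Suppose $W^u(\ell)<\varepsilon$, and apply a corresponding interval to the simulated runs. It contains a point above $2\varepsilon$ with probability at most $0.12$ under $F_0$, and at least $0.93$ under $F_1$. This contradicts the assumed distance. □

The next lemma is the standard moment-matching bound; compare [13, 18].

**Lemma 4.2** *Let $u_0,u_1\ge0$ be random variables whose moments agree up to order $J$. Suppose $(u_i-u_*)^2\le hu_*$ for $i=0,1$ and some $u_*>0$. Then the mixtures $\mathrm{Poi}(u_0)$ and $\mathrm{Poi}(u_1)$ are within total variation distance $(\sum_{j>J}h^j/j!)^{1/2}$. If $h\le J/8$, this is at most $e^{-J/2}$.*

**Proof:** Relative to $\mathrm{Poi}(u_*)$, the densities of $\mathrm{Poi}(u)$ and $\mathrm{Poi}(u')$ have inner product $\exp((u-u_*)(u'-u_*)/u_*)$. So the squared $L^2$ distance between the two mixture densities is
$$\sum_{j>J}\frac{\big(\mathbb E(u_1-u_*)^j-\mathbb E(u_0-u_*)^j\big)^2}{j!\,u_*^j}\le4\sum_{j>J}\frac{h^j}{j!}.$$
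The first claim follows by Cauchy–Schwarz. The second follows from $h^j/j!\le(eh/j)^j\le e^{-j}$. □

We also need two distributions with matching moments, one of which has no mass above zero and a mean quadratically small in $a$. The use of squares as nodes comes from Špalek's dual polynomial for OR [17].

**Lemma 4.3** *Let $J\ge1$ and $0<aJ^2\le1/2$. There are probability distributions $\mu_0$ on $[-1,0]$ and $\mu_1$ on $[-1,a]$ whose moments agree up to order $J+1$, and which satisfy*
$$\mu_1(\{a\}),\ \mu_1(\{-a\})\ge\tfrac1{10},\qquad\int|z|\,d\mu_0\le5a^2J^2,\qquad\int z^2\,d\mu_0\le3a^2J.$$

**Proof:** Take the $J+3$ nodes $a,0,-a$ and $z_j=-j^2/J^2$ for $1\le j\le J$. Give each node $z$ a weight proportional to $\prod_{z'\ne z}(z-z')^{-1}$, scaled so that the weight at $0$ is $-1$. This signed measure is a multiple of a divided difference, so it annihilates polynomials of degree at most $J+1$.

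Its weights at $\pm a$ are $\frac12\prod_{j=1}^J(1\pm aJ^2/j^2)^{-1}\ge\frac15$. Its weight at $z_j$ has absolute value
$$\frac{a^2}{z_j^2-a^2}\cdot\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le\frac{8a^2}{3z_j^2}.$$
The negative part is therefore supported on $\{0,z_1,\dots,z_J\}$ and has mass between $1$ and $2$. The positive part has the same mass. Normalise them to obtain $\mu_0$ and $\mu_1$. Summing the displayed bound against $|z_j|$ and against $z_j^2$ gives the last two claims. □

### 4.2 Lower Bound (when the system is non-interfering)

We combine paired perturbations [14] with a hidden choice of row. For the second term of $w_0$, we mask the perturbations by frequent observables, as is done in closeness testing [2, 7, 11].

**Theorem 2** *For all $m,k\ge2$ and $n\ge1$, we have $W^u(0)\ge c\min(1,w_0)$.*

**Proof:** By (1), $w_0\gtrsim1$ when $n=n_*$. By monotonicity in $n$ we may therefore assume $n\ge n_*$. Group the columns into $\lfloor k/2\rfloor$ pairs. A leftover column always consists of ones.

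*First term.* Let $F_0$ be the all-ones matrix. To obtain $F_1$, choose a uniform row independently in each pair, and replace its two entries by $1+\theta$ and $1-\theta$ in random order. All row sums remain $k$. We have $\mathcal L(F_0)=0$, and $\mathcal L(F_1)\ge\theta/3$ for $\theta\le1$.

By the inner product formula in the proof of Lemma 4.2, the $\chi^2$ divergence for one pair is $(\cosh(2\lambda\theta^2)-1)/m$. Take
$$\theta^2=\min\big\{1,\ \ln(1+\sqrt{m/k})/(2\lambda)\big\}.$$
Since $\cosh(\ln(1+z))-1\le z^2/2$, the divergence for one pair is at most $1/(2k)$. For the whole table it is at most $e^{1/4}-1<1$, so the total variation distance is at most $1/2$. Lemma 4.1 gives $W^u(0)\gtrsim\theta$.

*Second term.* Let $p=2m\lambda=24n/k$. If $p\ge1/2$, then $\sigma^2\le48m$, and
$$\min(1,\sigma^{3/2}k^{-1/4})\lesssim\min\{1,\ \sigma\min(1,m/k)^{1/4}\}.$$
In that case the first term suffices. So let $p<1/2$, which implies $k>48n_*>1700$.

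Independently declare each pair *heavy* with probability $p$, and set all its entries to $1/p$ in both matrices. Treat the remaining, *light*, pairs as above, with a new value of $\theta\le1$. All rows have the same sum $R\ge k$, and $\mathcal L(F_0)=0$. By the Markov and Hoeffding inequalities, with probability at least $0.99$ we have $R\le201k$ and at least $k/8$ light pairs. On this event $\mathcal L(F_1)\gtrsim\theta$.

The total count $j$ of a pair has the same law $\nu=p\,\mathrm{Poi}(1)+(1-p)\,\mathrm{Poi}(p)$ under both matrices. Let $\eta_j$ be the probability that the pair is light given $j$. Then $\nu(j)\eta_j^2\le e\,p^{2j-1}/j!$.

Given $j$, the points of the pair are uniform on its $2m$ cells under $F_0$. For a light pair under $F_1$, their $\chi^2$ divergence from the uniform law is
$$\chi_j^2=\frac1m\Big(\frac{(1+\theta^2/m)^j+(1-\theta^2/m)^j}2-1\Big).$$
This vanishes for $j\le1$ and is always at most $2^j\theta^4/m^3$. Hence the divergence for one pair is
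$$\sum_j\nu(j)\eta_j^2\chi_j^2\lesssim p^3\theta^4/m^3\lesssim\theta^4/\sigma^6.$$
This is at most $1/(2k)$ for $\theta=c\min(1,\sigma^{3/2}k^{-1/4})$. Lemma 4.1 again gives $W^u(0)\gtrsim\theta$. □

**Corollary 1** *Let $m,k\ge2$ and $0<\varepsilon\le c$. The least number of runs with which a valid interval has length at most $\varepsilon$, with probability at least $0.95$ on every non-interfering system, is*
$$\Theta\Big(\frac{mk}{\varepsilon^2}\ln\big(1+\sqrt{m/k}\,\big)+\frac{mk^{2/3}}{\varepsilon^{4/3}}\Big).$$
*The same holds when the input distribution is known to be uniform.*

**Proof:** When $\ell=0$ we have $w\le\min(1,w_0)$. Solve the bounds of Theorems 1 and 2 for $n$. □

### 4.3 Lower Bound (when the min-capacity is bounded)

We next use moment matching, as Canonne et al. [5] do for total variation distance. The dependence on $m$ comes from an asymmetry. Raising one entry of a constant column raises its maximum by the full amount, whereas lowering one entry affects only one of the $m$ row sums. Decreases that cause very little leakage can therefore hide increases that cause much more.

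**Theorem 3** *For all $m,k\ge2$, $n\ge1$ and $\ell\ge0$,*
$$W^u(\ell)\ge c\,w/\ln^2(mk).$$
*If $k\le n\le mk^{1-\gamma}$ for some $\gamma\in(0,1)$, then $W^u(\ell)\ge c_\gamma w$, where $c_\gamma>0$ depends only on $\gamma$.*

**Proof:** Let $k_0$ be a large constant. If $k<\max(m,k_0)$, then $w_0\gtrsim\sigma$. If $n<n_*$, then $w_0\gtrsim1$. In these cases, and when $\ell=0$, the first claim follows from Theorem 2. So assume $k\ge\max(m,k_0)$, $n\ge n_*$ and $\ell>0$. Let $J=\lceil2\ln(2k)\rceil$.

*The matrices.* Mark one cell in each column, with at most $\lceil k/m\rceil$ marked cells in each row. Take parameters $a>0$ and $s\le1$, $s\neq0$, with $aJ^2\le1/500$ and $\theta:=|s|a\le1$. In $F_i$, all unmarked entries are $1$. The marked entry of column $y$ is $1+sz_y$, where the $z_y$ are independent with the law $\mu_i$ of Lemma 4.3. All entries are non-negative, and all row sums are at least $\lfloor k/2\rfloor\ge k/3$.

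Under $F_1$, every column maximum is at least $1$, and it equals $1+\theta$ with probability at least $1/10$. So for large $k_0$ the column maxima sum to at least $k(1+\theta/20)$ with probability at least $0.995$.

The first two moments of $\mu_1$ equal those of $\mu_0$. Hence each row sum has mean at most $k+5k|s|a^2J^2\le k(1+\theta/100)$, and the variances of the row sums total at most $3kJ\theta^2$. By Chebyshev's inequality, all row sums are at most $k(1+\theta/50)$, except with probability $O(J/k)\le0.005$. Thus
$$\Pr[\mathcal L(F_1)>\theta/50]\ge0.99.\tag{6}$$
We apply Lemma 4.1 with $\varepsilon=\theta/100$ for two choices of $s$ and $a$.

*Hiding by decreases.* Let $\beta=\min(1,\sigma\sqrt J/10)$, and take
$$s=\beta,\qquad a=c\min\big(J^{-2},\ \sqrt{m\ell/\beta}\,/J\big).$$
Lemma 4.2 applies with $u_*=\lambda$ and $h=\lambda\beta^2\le J/8$. So the count tables are within distance $ke^{-J/2}\le1/2$.

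Under $F_0$ we have $R_x=k-\beta D_x$, where $D_x$ is a sum of independent variables in $[0,1]$ and $\mathbb ED_x\le10(k/m)a^2J^2$. Since $\mathbb Ee^{D_x}\le e^{2\mathbb ED_x}$, a union bound shows that, with probability at least $0.99$,
$$\mathcal L(F_0)\le\log_2\frac{k}{\min_xR_x}\le5\beta\Big(\frac{20a^2J^2}m+\frac{\ln(100m)}k\Big).$$

If $a^2J^2\ge(m/k)\ln(100m)$, this is at most $105\beta a^2J^2/m$. For small $c$ it is then at most $\min(\ell,\theta/100)$, and Lemma 4.1 applies. Otherwise
$$\theta\le\frac\beta J\sqrt{\frac{m\ln(100m)}k}\lesssim\sigma\sqrt{m/k}\lesssim w_0,\tag{7}$$
and Theorem 2 gives $W^u(\ell)\ge W^u(0)\gtrsim\theta$. In both cases
$$W^u(\ell)\gtrsim\min\big(\beta/J^2,\ \sqrt{m\ell\beta}/J\big).\tag{8}$$

*Hiding by rare increases.* Suppose $\sigma\ge1$, so that $\lambda\le12$. Take
$$s=-\frac J{32\lambda},\qquad\theta=c\min\big(1/J,\ \sigma\sqrt{\ell/J}\big),\qquad a=\theta/|s|.$$
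Then $aJ^2=32\theta\lambda J\le384c$, which is at most $1/500$ for small $c$. Lemma 4.2 applies with $u_*=\lambda+J/32$ and $h=J/8$.

Under $F_0$ all row sums are at least $k$, so $\mathcal L(F_0)\le\log_2(1+|s|\sum_y|z_y|/k)$. The mean of this is $O(|s|a^2J^2)=O(\theta^2\lambda J)$. For small $c$, Markov's inequality gives $\mathcal L(F_0)\le\min(\ell,\theta/100)$ with probability at least $0.99$. Hence
$$W^u(\ell)\gtrsim\min(1,\sigma\sqrt\ell)/J\qquad\text{when }\sigma\ge1.\tag{9}$$

*Combining the bounds.* We have $\beta\gtrsim\min(1,\sigma\sqrt{\ln m})$ and $\min(\beta,m\ell)\le\sqrt{m\ell\beta}$. For $\sigma<1$ we also have $\sigma\sqrt\ell\le\sqrt{m\ell\sigma}$. Therefore
$$w\lesssim\min(1,w_0)+\min(\beta,\sqrt{m\ell\beta})+\mathbf 1_{\sigma\ge1}\min(1,\sigma\sqrt\ell).$$
The first claim follows from Theorem 2, (8) and (9).

*The second claim.* Now $k^\gamma\le\sigma^2\le m$, so $w\lesssim\min(1,w_0+\sqrt{m\ell})$. Let $k_0$ and all constants depend on $\gamma$. If $k<\max(m,k_0)$ or $n<n_*$, then $w_0\ge c_\gamma$. In these cases, and when $\ell=0$, Theorem 2 suffices.

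Otherwise repeat the argument for (8) with $\beta=1$ and $J=\lceil3/\gamma\rceil$. In Lemma 4.2 we have $h=\lambda\le12k^{-\gamma}$. For large $k_0$ this gives
$$\sum_{j>J}h^j/j!\le12^Jk^{-3}\le1/(4k^2),$$
so the count tables are again within distance $1/2$. Inequality (7) still holds, because $\sigma\ge k^{\gamma/2}\ge c_\gamma\sqrt{\ln(100m)}$. Thus (8) gives $W^u(\ell)\ge c_\gamma\min(1,\sqrt{m\ell})$, and Theorem 2 supplies the term $w_0$. □

One may ask for an interval that is short whenever the leakage itself is small, whatever the min-capacity. With an unknown input distribution, this allows at most a logarithmic gain over the basic interval.

**Proposition 1** *Suppose a valid interval has length at most $\varepsilon$ with probability at least $0.95$ on every system with $\mathcal L=0$. Then $\varepsilon\ge c\min(1,\sigma\sqrt{\ln m})/\ln^2(mk)$.*

**Proof:** As before, Theorem 2 lets us assume $k\ge\max(m,k_0)$ and $n\ge n_*$. Use the matrices above with $J=\lceil2\ln(2k)\rceil$, $s=\beta=\min(1,\sigma\sqrt J/10)$ and $a=1/(500J^2)$. This time put all marked cells in one row, and normalise the whole matrix to a joint distribution.

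Under $F_0$ an unmarked row attains every column maximum, so $\mathcal L=0$. Under $F_1$ the bounds leading to (6) still hold, and give $\mathcal L>\theta/50$ with probability at least $0.99$.

The total count has mean at least $\lambda(m-1)k\ge6n$. So the table supplies $n$ independent runs with probability at least $0.99$. The test in the proof of Lemma 4.1 now gives $\varepsilon\ge\theta/100\gtrsim\beta/J^2$. □

## 5 Comparison of the Approaches

First consider the $\chi^2$ interval of [8] on a perfectly uniform table of observed frequencies. In each column, multiply one expected frequency by $1+u$ and the others by $1-u/(m-1)$. For $u\le1/2$ the test statistic is at most $3nu^2/m$, while the critical value is at least $mk-1$. So $u=\frac12\min(1,\sqrt m\,\sigma)$ is not rejected, and the interval has length at least $\log_2(1+u)$.

Next consider independence testing. For $k\ge m$, detecting total variation distance $\alpha$ from independence takes $\Theta(\sqrt{mk}/\alpha^2+m^{1/3}k^{2/3}/\alpha^{4/3})$ runs [11]. The first construction in Theorem 2 shows that a leakage of $\varepsilon$ bits may correspond to a distance of only order $\varepsilon/m$. So the test must be run with $\alpha$ of that order.

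Table 1 collects the resulting costs.

| Method | Order of the number of runs |
|---|---|
| $\chi^2$ interval [8], on a uniform table | at least $m^2k/\varepsilon^2$ |
| Union bound ([12], Lemma 3.1) | $mk\ln m/\varepsilon^2$ |
| Independence test [11] | $m^{5/2}k^{1/2}/\varepsilon^2+m^{5/3}k^{2/3}/\varepsilon^{4/3}$ |
| Theorem 1 (optimal by Theorem 2) | $m^{3/2}k^{1/2}/\varepsilon^2+mk^{2/3}/\varepsilon^{4/3}$ |

Table 1: Certifying that a non-interfering system leaks at most $\varepsilon$ bits, for $k\ge m$ and small $\varepsilon$.

Theorems 1 and 3 also show that more runs do not always help. Suppose $\sqrt{m/k}\le\ell\le1/m$. For $n\ge k$ we then have $w_0\le2(m^3/k)^{1/4}\le2\sqrt{m\ell}$. So for each fixed $\gamma$, the optimal length has order $\sqrt{m\ell}$ throughout $k\le n\le mk^{1-\gamma}$. For example, with $k=m^5$ and $\ell=m^{-2}$, it stays of order $m^{-1/2}$ while $n$ grows from $m^5$ to $m^{5.5}$.

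For general $\ell>0$, a factor $O(\ln^2(mk))$ remains between our upper and lower bounds. We have not optimised the constants $c_0$ and $C_0$, so the comparison above concerns rates and not measured performance.
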